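# Lower bounds for core-chasing algorithms on unitary plus low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured QR algorithms store an $n\times n$ unitary plus rank $k$ matrix as $O(nk)$ rotations and bring it to Schur form with $O(n^2k)$ turnovers and fusions. We show that this count is optimal in the worst case, whatever the shifts and the chasing strategy. The algorithms considered act on products of unitary rotations of adjacent rows, by similarities and by identities of bounded size. They start from a well-conditioned representation with $O(nk)$ rotations, end with $O(nk)$ rotations, and make errors below a fixed negative power of $n$. For a monic $k\times k$ matrix polynomial with Gaussian coefficients and sufficiently large degree $d$, with high probability every such algorithm needs $\Omega(d^2k^3)$ operations to reach Schur form. If $k$ exceeds a constant, Hessenberg form already costs as much. For a family of Hessenberg inputs, deflating the last $m$ rows takes $\Theta(nmk)$ operations when $Ck\le m\le n/2$.

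## 1 Introduction

Since Gragg's work on unitary Hessenberg matrices [12], fast QR iterations have often been obtained by storing a matrix as a product of plane rotations and updating the rotations directly. The resulting *core-chasing* algorithms [2] use two elementary operations, the turnover and the fusion. They compute the eigenvalues of a companion matrix in $O(n^2)$ operations [4], and those of a $k\times k$ matrix polynomial of degree $d$ in $O(d^2k^3)$ operations [3]. Bevilacqua, Del Corso and Gemignani [7] extended the approach to all unitary plus rank $k$ Hessenberg matrices through the $LFR$ factorization, on which a QR step costs $O(nk)$. For the main classes of input, Hessenberg form is reached in $O(n^2k)$ operations [8, 11].

In the $LFR$ format all deflations occur in the middle factor, which contains a single chain of rotations. The outer factors contain $2k$ chains, and almost all the work goes into passing rotations through them. It is natural to ask whether this work is necessary. An algorithm might take the outer chains apart, create auxiliary rotations, or let many bulges merge before they cross. The authors of [3] state their belief that QR-based methods cannot improve on $O(d^2k^3)$, but we are not aware of any proof of a statement of this kind. The lower bounds of [5, 6] concern the data moved by dense factorizations, and those of [9] concern matrix-vector products. Neither kind counts operations on a compressed representation.

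In this paper we prove that the work is necessary. Our algorithms may apply any identity among a bounded number of unitary rotations of adjacent rows, and any similarity by one such rotation. Choosing these operations is free, so the eigenvalues and eigenvectors may be known in advance. The first and last representations must have $O(nk)$ rotations, and the first must be proper with a polynomial bound (Definition 1). Errors of size $n^{-C}$, for a large constant $C$, are allowed in every operation and in the result. In this model we obtain the following.

1. The block companion matrix of a monic Gaussian matrix polynomial of degree $d\ge d_0$ requires, with high probability, $\Omega(d^2k^3)$ operations to reach Schur form. For $k\ge k_0$ the same holds for Hessenberg form alone.
2. There are Hessenberg matrices for which deflating the last $m$ rows requires $\Omega(nmk)$ operations, for $Ck\le m\le n/2$. This matches the cost of $m$ steps of the algorithm of [7] with perfect shifts.
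3. In exact arithmetic these bounds hold for almost every matrix of the corresponding families, and for every proper starting representation with $O(nk)$ rotations.

Thus the reduction phase and the iterative phase are each optimal up to a constant factor. These are bounds for core chasing, and not for the arithmetic complexity of the eigenvalue problem.

The proof adapts Hennie's crossing sequence method for one-tape Turing machines [13]; related cut arguments appear in [1, 15]. We record the operations performed at one row index. If two computations have the same record, the upper half of one can be joined to the lower half of the other. The joined computation imposes $\Omega(mk)$ well-conditioned linear equations on the difference of the two inputs. Hence most records must be long. The equations are well conditioned because Schur vectors cannot all concentrate far from the perturbed rows. This is controlled by a quantity bounded by the conserved product of outermost entries found in [7].

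Section 2 collects two auxiliary results. Section 3 describes the matrices and their representations. Section 4 defines the algorithms and states the main theorem, which is proved in Section 5. Section 6 derives the three results above, and Section 7 draws conclusions.

## 2 Preliminaries

The norm is the spectral norm, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$. We set
$$\mu(X)=\prod_i\max\{1,\sigma_i(X)\}.$$
Two standard facts will be used [14, Chapter 3]. The first is the inequality $\prod_{i\le p}\sigma_i(XY)\le\prod_{i\le p}\sigma_i(X)\sigma_i(Y)$, which gives $\mu(XY)\le\mu(X)\mu(Y)$. The second is interlacing: if $X'$ is obtained by deleting $\rho$ rows, or $\rho$ columns, of $X$, then $\sigma_{i+\rho}(X)\le\sigma_i(X')\le\sigma_i(X)$.

**Lemma 1.** *Let $T$ be a square matrix, $d\ge1$ and $\theta>1$. There is a space of row vectors, of codimension at most $d\log\mu(T)/\log\theta$, on which*
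$$\|uT^l\|\le\sqrt{d+1}\,\theta\,\|u\|,\qquad 0\le l\le d .$$

*Proof.* Let $\Gamma_l=\frac1{l+1}\sum_{i=0}^lT^i(T^i)^H$. Then
$$\Gamma_{l+1}=\tfrac1{l+2}\,I+\tfrac{l+1}{l+2}\,T\Gamma_lT^H .$$
Each eigenvalue of $\Gamma_{l+1}$ is therefore a convex combination of $1$ and the corresponding eigenvalue of $T\Gamma_lT^H$. It follows that $\mu(\Gamma_{l+1})\le\mu(T)^2\mu(\Gamma_l)$, and so $\mu(\Gamma_d)\le\mu(T)^{2d}$. If $\rho$ eigenvalues of $\Gamma_d$ exceed $\theta^2$, then $\theta^{2\rho}\le\mu(T)^{2d}$. On the span of the remaining left eigenvectors we have $\|uT^l\|^2\le(d+1)u\Gamma_du^H\le(d+1)\theta^2\|u\|^2$. ∎

**Lemma 2.** *Let $Z\in\mathbb C^{q\times k}$ have independent centered complex Gaussian entries of variance $\tau^2$. If a fixed matrix $X$ with $q$ columns has $p$ singular values at least $\delta$, then for every fixed $Z_0$*
$$\Pr\{\|X(Z-Z_0)\|\le\eta\}\le\bigl(\eta/(\delta\tau)\bigr)^{2pk}.$$

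*Proof.* By unitary invariance we may take $X$ diagonal. The event then confines $pk$ independent entries to discs of radius $\eta/\delta$, and each entry has density at most $1/(\pi\tau^2)$. ∎

## 3 Representation

Let $\Pi$ be the cyclic downshift of size $n$, and let $E$ consist of the last $k$ columns of $I_n$. Fix $1\le s\le k$ and put $U=\Pi^s$ and $B=UE$. For $M\in\mathbb C^{n\times k}$ we consider the unitary plus rank $k$ matrix
$$A=U+(M-B)E^H .$$
Explicitly,
$$Ae_i=e_{i+s}\quad(i\le n-k),\qquad AE=M,\qquad B=[e_{n-k+s+1},\dots,e_n,e_1,\dots,e_s].\tag{1}$$
If $s=k$ and $n=dk$, then $A$ is the block companion matrix of $z^dI-\sum_{i<d}M_iz^i$, where $M_0,\dots,M_{d-1}$ are the blocks of $M$. If $s=1$ and the last $k$ rows of $M$ form an upper Hessenberg matrix, then $A$ is upper Hessenberg.

For these matrices the embedding of [7, Theorem 1] is $\hat A=\hat U+\hat X[E^H\ \ 0]$, with
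$$\hat U=\begin{bmatrix}U(I-EE^H)&B\\E^H&0\end{bmatrix},\qquad \hat X=\begin{bmatrix}M\\-I_k\end{bmatrix}.$$
The permutation matrix $\hat U$ does not depend on $M$. The rotations of the $LFR$ format are those of the factors in
$$L^H\hat X=\begin{bmatrix}T_k\\0\end{bmatrix},\qquad L^H\hat U=QR,\qquad Q=I_k\oplus\hat Q .\tag{2}$$
Here $L^H$ and $R$ are unitary $k$-upper Hessenberg matrices and $T_k$ is nonsingular upper triangular. The factor $\hat Q$ is the unitary factor in a QR factorization of $L^H(k+1:n+k,\,1:n)\,A$. The first matrix in this product is upper triangular, so $\hat Q$ can be taken $s$-upper Hessenberg whenever $A$ is.

An algorithm should be free to abandon this shape. We therefore gather all the rotations in one unitary matrix, as is customary for lossless systems [10]. Let $N=n+2k$, and partition matrices of size $N$ into blocks of sizes $k,n,k$.

**Definition 1.** A unitary matrix $\mathcal W$ of size $N$ *represents* $A$ if
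$$\begin{bmatrix}0&I_n&M\end{bmatrix}\mathcal W=\begin{bmatrix}0&A&B\end{bmatrix}.\tag{3}$$
The representation is *proper* if the $k\times k$ block $\mathcal W_{31}$ is nonsingular, and *$\Lambda$-proper* if $\|\mathcal W_{31}^{-1}\|\le\Lambda$.

A proper representation determines the matrix, because (3) gives $A=\mathcal W_{22}-\mathcal W_{21}\mathcal W_{31}^{-1}\mathcal W_{32}$. Properness cannot be omitted: the matrix $\mathcal U=I_k\oplus\hat U$ satisfies (3) for every $M$.

A *core of index $i$* is a unitary matrix that agrees with the identity outside rows and columns $i,i+1$.

**Theorem 1.** *Let $J$ exchange the two halves of $\mathbb C^{2k}$. With the factors in (2), the matrix*
$$\mathcal W=(I_k\oplus L)(J\oplus I_n)(I_k\oplus QR)\tag{4}$$
*represents $A$, and $\|\mathcal W_{31}^{-1}\|=(1+\|M\|^2)^{1/2}$. If $A$ is $s$-upper Hessenberg, then $\mathcal W$ is a product of at most $6nk$ cores.*

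*Proof.* The first $k$ columns of $L$ are $\hat XT_k^{-1}$, and $[I\ \ M]\hat X=0$. Thus the first $2k$ columns of $[0\ \ I\ \ M](I_k\oplus L)$ vanish, and the factor $J\oplus I_n$ leaves this matrix unchanged. Since $LQR=\hat U$ and $[I\ \ M]\hat U=[A\ \ B]$, we get (3).

The first block column of $\mathcal W$ is $\begin{bmatrix}0\\ \hat XT_k^{-1}\end{bmatrix}$. Hence $\mathcal W_{31}=-T_k^{-1}$, and $\|T_k\|=\|\hat X\|$.

Finally, each of $L$, $R$ and $Q$ is a product of at most $k$ chains of cores, and $J$ is a product of $k^2$ cores. The total is at most $2k(n+k)+kn+k^2\le6nk$. ∎

For an index $j$ we split $\mathbb C^N=\mathbb C^j\oplus\mathbb C^{N-j}$ into an upper and a lower part. The corresponding blocks of a matrix carry the superscripts $uu$, $ud$, $du$, $dd$. The next lemma says that the lower part of a representation depends on the first rows of $M$ only through a few parameters.

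**Lemma 3.** *Let $k+q\le j\le n$, and fix all but the first $q$ rows of $M$. There are a space $\mathcal C$ of columns and a space $\mathcal R$ of rows, both of dimension at most $2k$ and independent of those $q$ rows, such that for every representation $\mathcal W$ of $A$:*

1. *the columns of $\mathcal W^{du}$ and of $\mathcal W^{dd}-\mathcal U^{dd}$ lie in $\mathcal C$;*
2. *the rows of $\mathcal W^{ud}$ and of $\mathcal W^{dd}-\mathcal U^{dd}$ lie in $\mathcal R$.*

*Proof.* Both $\mathcal W$ and $\mathcal U$ satisfy (3). Therefore $\Theta=\mathcal W\mathcal U^H$ and $\Theta^H$ leave $[0\ \ I\ \ M]$ unchanged when applied on the right. So the columns of $\Theta-I$ and of $\Theta^H-I$ lie in
$$\mathcal N=\ker[0\ \ I\ \ M]=\{(\xi,M\zeta,-\zeta):\xi,\zeta\in\mathbb C^k\}.$$
It follows that the columns of $\mathcal W-\mathcal U=(\Theta-I)\mathcal U$ lie in $\mathcal N$, and that its rows have the form $x^H\mathcal U$ with $x\in\mathcal N$.

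The projection $\mathcal N^d$ of $\mathcal N$ on the lower part has dimension $k$ and does not involve the first $q$ rows of $M$. By (1), the permutation $\mathcal U$ sends at most $s$ upper coordinates to the lower part, and hence equally many in the opposite direction. So $\mathcal U^{du}$ and $\mathcal U^{ud}$ have rank at most $k$. Take for $\mathcal C$ the sum of $\mathcal N^d$ and the column space of $\mathcal U^{du}$. Take for $\mathcal R$ the sum of $\{x^H\mathcal U^{dd}:x\in\mathcal N^d\}$ and the row space of $\mathcal U^{ud}$. ∎

## 4 The Algorithms

### 4.1 Moves and deflation

Fix two constants $b\ge3$ and $\beta\ge6$. A *word* $\mathsf w$ is a finite sequence of cores of size $N$, each labelled with its index. Its product is denoted by $[\mathsf w]$. The word is *sparse* if it has at most $\beta nk$ cores.

Neighbouring cores whose indices differ by at least two commute, and may be exchanged at no cost. Given a tolerance $\varepsilon\ge0$, there are two kinds of *move*.

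- **(R)** Replace a block of at most $b$ consecutive cores by another block of at most $b$ cores, the two products differing by at most $\varepsilon$ in norm. Either block may be empty.
- **(S)** Replace $\mathsf w$ by $G^H\mathsf wG$, where $G$ is a core of index between $k+1$ and $k+n-1$.

Already for $b=3$, type (R) includes rounded turnovers and fusions, the insertion of a pair $GG^H$, and the removal of a nearly trivial rotation.

A *run* is a sequence of moves and exchanges, and its *length* is the number of moves. The product of the cores used in its moves of type (S) has the form $\mathcal P=I_k\oplus P\oplus I_k$. We call $P$ the *accumulated transformation*.

**Definition 2.** An *$(m,t)$-reduction* of $A$ with parameters $(\varepsilon,\Lambda)$ is a run with tolerance $\varepsilon$ such that:

1. its first word $\mathsf w_0$ and its last word $\mathsf w_f$ are sparse;
2. $\|[\mathsf w_0]-\mathcal W\|\le\varepsilon$ for some $\Lambda$-proper representation $\mathcal W$ of $A$;
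3. $\|(P^HAP)(n-m+1:n,\ 1:n-m-t)\|\le\varepsilon$.

For $t=0$, condition 3 says that the last $m$ rows have been deflated. A reduction to Schur form is an $(m,0)$-reduction, and a reduction to Hessenberg form is an $(m,1)$-reduction, for every $m$. The intermediate words may be arbitrarily long, and nothing is assumed about how the moves are found.

*Remark 1.* The last word must be sparse for the problem to be meaningful. Otherwise one could factor the matrix of Schur vectors into $O(n^2)$ cores and attach them to both ends of the word by moves (S), without ever updating the representation.

### 4.2 Computational cost

The QR step of [7, Section 4] is a run on the word (4). A core is introduced by a move (S). It crosses $R$ and $L$ with $k$ turnovers each, and crosses $Q$ with one. Between $Q$ and $L$ its index exceeds $2k$, so it commutes with the cores of $J$. The step therefore has length $O(nk)$.

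In exact arithmetic, a QR step on an unreduced Hessenberg matrix with an eigenvalue as shift deflates the last row and leaves the leading block unreduced. Hence a nonsingular unreduced Hessenberg matrix of the form (1) has an exact $(m,0)$-reduction of length $O(nmk)$.

For a block companion matrix, $Q$ consists of $k$ chains. The chasing procedure of [3, Section 5] removes all but one of them with $O(n^2k)$ moves; see also [8]. Thus a nonsingular block companion matrix can be brought to Hessenberg form, and then to Schur form, by a run of length $O(n^2k)$.

Our main result is the converse.

**Theorem 2.** *There are constants $c,C>0$, depending only on $b$ and $\beta$, with the following property. Let*
$$1\le s\le k,\qquad Ck\le m\le n/2,\qquad 0\le t\le c\,\frac{sm}{n},\qquad \Lambda\ge n,\qquad 0<\varepsilon\le\Lambda^{-C},$$
*and put $q=s\lfloor n/(4s)\rfloor$. Let $M$ be the sum of a fixed matrix and $\begin{bmatrix}Z\\0\end{bmatrix}$, where $Z\in\mathbb C^{q\times k}$ has independent centered complex Gaussian entries of variance $\tau^2\ge\Lambda^{-2}$. Consider the event that*
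$$\|M\|\le\Lambda,\qquad \mu(A)\le\Lambda^{sm/n},\tag{5}$$
*and that $A$ has an $(m,t)$-reduction with parameters $(\varepsilon,\Lambda)$ of length at most $c\,nmk$. This event has probability at most $\varepsilon^{mk/16}$.*

Runs of bounded length have finitely many patterns of indices. The event is therefore semialgebraic, and in particular measurable.

*Remark 2.* The quantity $\mu(A)$ is controlled by the invariant $K=\prod_i|l_{i,i+k}|$ of [7, Corollary 1]. Indeed, $A=L_{12}^{-H}\hat QR_{21}$, where $L_{12}=L(1:n,k+1:n+k)$ and $R_{21}=R(k+1:n+k,1:n)$ are contractions and $|\det L_{12}|=K$. Hence $\mu(A)\le1/K$.

## 5 The lower bound

Throughout this section the parameters are as in Theorem 2, all matrices $M$ satisfy (5), and they differ only in their first $q$ rows. We assume from the outset that $c\le1/80$ and $C\ge60\beta$. All runs have length at most $n^3$.

We write $X\approx Y$ if $\|X-Y\|\le\Lambda^{a}\varepsilon$, with an exponent $a$ that depends only on $b$ and $\beta$. This relation is unaffected by factors polynomial in $n$ and $\Lambda$. The constants $c$ and $C$ will be fixed after all these exponents. *Rounding* a complex number means rounding its real and imaginary parts to multiples of $\varepsilon$.

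We consider indices $j$ in the range
$$k+n/4\le j\le k+n-m-t.\tag{6}$$
There are at least $n/5$ of them, and Lemma 3 applies to each.

### 5.1 Joining two runs

Fix $j$. A core of index less than $j$ acts on the upper part only, and one of index greater than $j$ acts on the lower part only. If a word $\mathsf w$ contains the cores $G_1,\dots,G_r$ of index $j$, grouping the other cores gives
$$[\mathsf w]=(V_0\oplus D_0)\,G_1\,(V_1\oplus D_1)\cdots G_r\,(V_r\oplus D_r).$$
If $\mathsf w'$ also has $r$ cores of index $j$, we define
$$\langle\mathsf w',\mathsf w\rangle=(V'_0\oplus D_0)\,G_1\,(V'_1\oplus D_1)\cdots G_r\,(V'_r\oplus D_r).$$
This unitary matrix takes its upper factors from $\mathsf w'$ and all the others from $\mathsf w$. It is multiplicative under concatenation: $\langle\mathsf x'\mathsf y',\mathsf x\mathsf y\rangle=\langle\mathsf x',\mathsf x\rangle\langle\mathsf y',\mathsf y\rangle$ whenever the right-hand side is defined.

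A move *crosses* $j$ if it removes or inserts a core of index $j$. The *crossing sequence* of a run lists its crossing moves in order. For a move (S) it stores only the type. For a move (R) it stores the indices and rounded entries of all cores in the two blocks, and the number of cores of index $j$ to the left of the block.

**Lemma 4.** *Suppose that two runs, from $\mathsf w_0$ to $\mathsf w_f$ and from $\mathsf w_0'$ to $\mathsf w_f'$, have the same crossing sequence, and that $\mathsf w_0,\mathsf w_0'$ have equally many cores of index $j$. Then there is a unitary matrix $\mathcal P_\star=I_k\oplus P_\star\oplus I_k$ such that*
$$\langle\mathsf w'_f,\mathsf w_f\rangle\approx\mathcal P_\star^H\,\langle\mathsf w'_0,\mathsf w_0\rangle\,\mathcal P_\star .$$

*Proof.* Carry out corresponding crossing moves simultaneously. Between them, carry out the other operations of the two runs one at a time. The current words $\mathsf w,\mathsf w'$ always have equally many cores of index $j$, so we can follow $\langle\mathsf w',\mathsf w\rangle$.

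An exchange does not change this matrix. The only case to check is that of a core moved past one of index $j$. Its index is then at most $j-2$ or at least $j+2$. So it commutes with every core of index $j$ and with all factors acting on the other part.

Consider a move (R) that does not cross $j$. Both of its blocks have block diagonal products, whose corresponding diagonal blocks differ by at most $\varepsilon$. Among the factors of $\langle\mathsf w',\mathsf w\rangle$, the move changes one $D_h$ or one $V_h'$, by at most $\varepsilon$.

A move (S) that does not cross $j$ conjugates $\langle\mathsf w',\mathsf w\rangle$ by its core if it acts on the lower part of $\mathsf w$ or on the upper part of $\mathsf w'$. Otherwise it has no effect. A pair of crossing moves (S) conjugates the matrix by the core of the first run.

Finally, a pair of crossing moves (R) has the form $\mathsf x\mathsf u\mathsf y\to\mathsf x\mathsf v\mathsf y$ and $\mathsf x'\mathsf u'\mathsf y'\to\mathsf x'\mathsf v'\mathsf y'$. The words $\mathsf x,\mathsf x'$ have equally many cores of index $j$. The blocks $\mathsf u,\mathsf u'$ have the same indices and the same rounded entries, and so do $\mathsf v,\mathsf v'$. Hence
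$$\langle\mathsf u',\mathsf u\rangle=[\mathsf u]+O(b\varepsilon)=[\mathsf v]+O(b\varepsilon)=\langle\mathsf v',\mathsf v\rangle+O(b\varepsilon).$$
By multiplicativity, $\langle\mathsf w',\mathsf w\rangle$ changes by $O(b\varepsilon)$.

There are at most $2n^3$ moves. Their errors add without amplification, because all factors are unitary. ∎

### 5.2 The first and the last word

Let $\mathsf w$ have $r\le\min\{j,N-j\}$ cores of index $j$, with active $2\times2$ blocks $g_1,\dots,g_r$. Put $V=V_0\cdots V_r$ and $D=D_0\cdots D_r$, and define the unit vectors
$$x_h=V_0\cdots V_{h-1}e_j\in\mathbb C^j,\qquad y_h=D_0\cdots D_{h-1}e_1\in\mathbb C^{N-j}.$$
Choose thin QR factorizations $[x_1,\dots,x_r]=S_1R_1$ and $[y_1,\dots,y_r]=S_2R_2$. The *profile* of $\mathsf w$ consists of $r$ and the rounded entries of $R_1,R_2,g_1,\dots,g_r$. We also put
$$\alpha=S_1^H[\mathsf w]^{ud},\qquad\gamma=[\mathsf w]^{du}V^HS_1 .$$

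**Lemma 5.** *We have $[\mathsf w]^{ud}=S_1\alpha$ and $[\mathsf w]^{du}=\gamma S_1^HV$. If $\mathsf w'$ has the same profile as $\mathsf w$, then*
$$\langle\mathsf w',\mathsf w\rangle\approx\begin{bmatrix}[\mathsf w']^{uu}&S_1'\alpha\\ \gamma\,(S_1')^HV'&[\mathsf w]^{dd}\end{bmatrix}.\tag{7}$$

*Proof.* Moving all block diagonal factors to the right gives
$$\langle\mathsf w',\mathsf w\rangle=\prod_{h=1}^r\Bigl(I+(x_h'\oplus y_h)(g_h-I_2)(x_h'\oplus y_h)^H\Bigr)\,(V'\oplus D),$$
where $x_h'\oplus y_h$ is a block diagonal $N\times2$ matrix. Since $S_1'\oplus S_2$ has orthonormal columns, this equals
$$\Bigl(I+(S_1'\oplus S_2)\,(\Omega-I)\,(S_1'\oplus S_2)^H\Bigr)(V'\oplus D),\tag{8}$$
with
$$\Omega=\prod_{h=1}^r\Bigl(I_{2r}+(R_1'e_h\oplus R_2e_h)(g_h-I_2)(R_1'e_h\oplus R_2e_h)^H\Bigr).$$
The case $\mathsf w'=\mathsf w$ proves the first two identities.

Each factor of $\Omega$ is unitary and is a Lipschitz function of the entries listed in the profiles. So the three matrices $\Omega$ belonging to $[\mathsf w]$, $[\mathsf w']$ and $\langle\mathsf w',\mathsf w\rangle$ agree in the sense of $\approx$. Comparing the four blocks of (8) in these three cases gives (7). ∎

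Now consider a reduction whose first and last words contain together at most $30\beta k$ cores of index $j$. By (6) and $C\ge60\beta$, both profiles are defined. The *record* of the reduction at $j$ consists of:

1. its crossing sequence;
2. the profiles of $\mathsf w_0$ and $\mathsf w_f$;
3. the rounded coordinates of $S_1^H\mathcal W^{ud}$, $\mathcal W^{du}V^HS_1$ and $\mathcal W^{dd}-\mathcal U^{dd}$ in fixed orthonormal bases of the spaces $\mathcal C,\mathcal R$ of Lemma 3. Here $S_1$ and $V$ refer to $\mathsf w_0$.

Items 2 and 3 contain $O(k^2)$ numbers, each of modulus at most $2$ apart from the counts $r$.

For a reduction with accumulated transformation $P$, let $W$ consist of the last $m$ rows of $P^H$, and let $W_0$ consist of the $t$ rows above them. Put $T=WAW^H$ and $T_0=WAW_0^H$. Condition 3 of Definition 2 reads
$$\|WA-TW-T_0W_0\|\le\varepsilon .\tag{9}$$

**Lemma 6.** *Suppose that reductions of $A$ and $A'$ have the same record at $j$, and let $W,T,T_0$ belong to the first. Then there are matrices $W^\star$ and $W_0^\star$ such that*
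$$W^\star A'\approx TW^\star+T_0W_0^\star,\qquad W^\star B\approx WB,\qquad W^\star M'\approx WM.\tag{10}$$

*Proof.* We begin with the first words. Since $[\mathsf w_0]\approx\mathcal W$ and $[\mathsf w_0']\approx\mathcal W'$, item 3 of the record gives $\alpha\approx\alpha'$, $\gamma\approx\gamma'$ and $[\mathsf w_0]^{dd}\approx[\mathsf w_0']^{dd}$. By Lemma 5,
$$\langle\mathsf w_0',\mathsf w_0\rangle\approx[\mathsf w_0']\approx\mathcal W'.\tag{11}$$

For the last words, define two $m\times N$ matrices, with column blocks of sizes $k,n,k$:
$$\Phi=\bigl[\,0\ \big|\ 0\ \ I_m\ \big|\ WM\,\bigr],\qquad\Psi=\bigl[\,0\ \big|\ 0\ \ T_0\ \ T\ \big|\ WB\,\bigr].$$
We have $\Phi\mathcal P^H=W[0\ \ I\ \ M]$ and $[\mathsf w_f]\approx\mathcal P^H\mathcal W\mathcal P$. So (3) and (9) give $\Phi[\mathsf w_f]\approx\Psi$.

By (6), the first $j$ columns of $\Phi$ and $\Psi$ vanish. Write $\Phi^d,\Psi^d$ for their remaining columns. Then $\Phi^d[\mathsf w_f]^{dd}\approx\Psi^d$ and $\Phi^d[\mathsf w_f]^{du}\approx0$. The second relation gives $\Phi^d\gamma\approx0$, with $\gamma$ now referring to $\mathsf w_f$. Applying (7) to the last words, we obtain
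$$\Phi\,\langle\mathsf w_f',\mathsf w_f\rangle\approx\Psi .\tag{12}$$

Lemma 4, (11) and (12) yield $\Phi\mathcal P_\star^H\mathcal W'\approx\Psi\mathcal P_\star^H$. Let $W^\star$ and $W_0^\star$ be the rows of $P_\star^H$ in the positions of $W$ and $W_0$. The last relation becomes
$$[\,0\ \ \ W^\star\ \ \ WM\,]\,\mathcal W'\approx[\,0\ \ \ TW^\star+T_0W_0^\star\ \ \ WB\,].$$
Subtract $W^\star$ times the identity (3) for $A'$:
$$[\,0\ \ \ 0\ \ \ WM-W^\star M'\,]\,\mathcal W'\approx[\,0\ \ \ TW^\star+T_0W_0^\star-W^\star A'\ \ \ WB-W^\star B\,].$$
The first block column says that $(WM-W^\star M')\mathcal W'_{31}\approx0$. Since $\mathcal W'$ is $\Lambda$-proper, $WM\approx W^\star M'$. The whole left-hand side is therefore $\approx0$, and the other two relations in (10) follow. ∎

### 5.3 Linear conditions on the input

We now show that (10) confines $M'$ to a thin neighbourhood of an affine space of codimension at least $mk/8$.

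**Lemma 7.** *Let $C$ be sufficiently large. Every reduction of $A$ determines a matrix $X$ with $q$ columns and at least $m/8$ singular values exceeding $\Lambda^{-82}$, such that (10) implies*
$$X\,(M-M')(1:q,\,:)\approx0 .$$

*Proof.* Put $d=\lceil n/s\rceil\le2n/s$. As $T$ is a submatrix of $P^HAP$, (5) gives $\mu(T)\le\Lambda^{sm/n}$. Lemma 1 with $\theta=\Lambda^{80}$ then provides a space of row vectors of codimension at most $m/40$ on which $\|uT^l\|\le\Lambda^{81}\|u\|$ for $l\le d$.

Impose in addition $uT^lT_0=0$ for $0\le l<d$. These are at most $dt\le m/40$ linear conditions. Let the rows of $\Sigma$ be an orthonormal basis of the resulting space. Then $\Sigma$ has at least $19m/20$ rows, and
$$\|\Sigma T^l\|\le\Lambda^{81}\quad(0\le l\le d),\qquad\Sigma T^lT_0=0\quad(0\le l<d).\tag{13}$$
We take $X=\Sigma W_1$, where $W_1=W(:,1:q)$.

*The equations.* Denote the columns of $W$ by $w_i$. By (1) and (9), for $i\le n-k$ the vector $w_{i+s}$ differs from $Tw_i+T_0W_0e_i$ by at most $\varepsilon$. Iterating this relation and using (13), we find
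$$\Sigma w_{i+ls}\approx\Sigma T^lw_i\qquad\text{whenever } i+ls\le n-k+s.\tag{14}$$
By the first relation in (10), the columns $w_i^\star$ of $W^\star$ also satisfy (14).

The second relation in (10) and the form of $B$ in (1) give $w_i^\star\approx w_i$ for $i\le s$ and for $i>n-k+s$. Every other column is reached from one of the first $s$ by (14). Hence $\Sigma W^\star\approx\Sigma W$. Using the third relation in (10) and $\|M'\|\le\Lambda$, we get
$$\Sigma W(M-M')=\Sigma(WM-W^\star M')+\Sigma(W^\star-W)M'\approx0 .$$
Only the first $q$ rows of $M-M'$ are nonzero, so this is the asserted equation.

*The singular values.* Let $\nu$ be the number of singular values of $W_1$ exceeding $\Lambda^{-82}$. Since $s\le k\le n/20$, we have $n/5\le q\le n/4$, and $q$ is a multiple of $s$. By (14), the first $n-k+s$ columns of $\Sigma W$ agree, in the sense of $\approx$, with the corresponding columns of
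$$\bigl[\,\Sigma W_1\ \ \ \Sigma T^{q/s}W_1\ \ \cdots\ \ \Sigma T^{4q/s}W_1\,\bigr].$$
Replace $W_1$ in this matrix by its best approximation of rank $\nu$. By (13), the change has norm at most $\sqrt5/\Lambda<1/2$. For large $C$ the error hidden in $\approx$ is also less than $1/2$.

Thus $\Sigma W$ is at distance less than $1$ from a matrix of rank at most $5\nu+k$. The rows of $\Sigma W$ are orthonormal, so $5\nu+k\ge19m/20$. Since $k\le m/20$, this gives $\nu\ge18m/100$.

Finally, $X$ is obtained from $W_1$ by a unitary transformation of the rows followed by the deletion of at most $m/20$ rows. By interlacing, at least $13m/100>m/8$ singular values of $X$ exceed $\Lambda^{-82}$. ∎

### 5.4 Proof of Theorem 2

Consider a reduction of length at most $c\,nmk$. Each move crosses at most $2b$ indices. So fewer than $n/15$ indices are crossed by more than
$$\chi=30bc\,mk$$
moves. The first and last words have at most $2\beta nk$ cores together. So fewer than $n/15$ indices carry more than $30\beta k$ of these cores. The range (6) contains at least $n/5$ indices, and hence one index $j$ that is in neither exceptional set.

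The record at such an index is a list of $O(\chi+k^2)$ items. Each item is either a rounded number of modulus at most $2$ or an integer bounded by a polynomial in $n$. For large $C$ each has at most $\varepsilon^{-3}$ possible values. The number of possible pairs formed by $j$ and a record is therefore at most
$$\varepsilon^{-C_1(\chi+k^2)},$$
where $C_1$ depends only on $b$ and $\beta$. Recall that $k^2\le mk/C$. For $c$ small enough and $C$ large enough, this number is at most $\varepsilon^{-mk/16}$.

For each pair that occurs for some input satisfying (5), select one such input $Z_0$ and one reduction producing the pair. Let $X$ be the matrix associated with this reduction by Lemma 7. By Lemmas 6 and 7, every input $Z$ satisfying (5) that can produce the same pair obeys
$$\|X(Z-Z_0)\|\le\Lambda^a\varepsilon,$$
where $a$ depends only on $b$ and $\beta$.

Apply Lemma 2 with $\delta=\Lambda^{-82}$, $\tau\ge\Lambda^{-1}$ and $p\ge m/8$. If $C\ge2(a+83)$, then $\Lambda^{a+83}\varepsilon\le\varepsilon^{1/2}$, and these $Z$ have probability at most $\varepsilon^{mk/8}$. Summing over all pairs gives $\varepsilon^{mk/8}\varepsilon^{-mk/16}=\varepsilon^{mk/16}$. ∎

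## 6 Matrix polynomials and Hessenberg matrices

We apply Theorem 2 to the two phases of the eigenvalue computation. All constants below depend only on $b$ and $\beta$.

We need one tail estimate. If a matrix has at most $n^2/3$ independent standard complex Gaussian entries, then its Frobenius norm exceeds $n$ with probability at most
$$2^{n^2/3}e^{-n^2/2}\le e^{-n^2/4}.\tag{15}$$
This is Markov's inequality for the exponential of half the squared Frobenius norm.

**Corollary 1.** *There are constants $c',C',d_0,k_0>0$ with the following property. Let $A$ be the block companion matrix of a monic $k\times k$ matrix polynomial of degree $d\ge d_0$, whose other coefficients have independent standard complex Gaussian entries. Let $n=dk$ and $0<\varepsilon\le n^{-C'}$. Consider the runs with tolerance $\varepsilon$ that satisfy conditions 1 and 2 of Definition 2 with $\Lambda=n^6$. With probability at least $1-e^{-n^2/4}-\varepsilon^{nk/48}$:*

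1. *every such run for which $P^HAP$ is within $\varepsilon$ of an upper triangular matrix has length at least $c'd^2k^3$;*
2. *if $k\ge k_0$, the same holds when $P^HAP$ is within $\varepsilon$ of an upper Hessenberg matrix.*

*Proof.* Take $s=k$, $m=\lfloor n/2\rfloor\ge n/3$ and $\Lambda=n^6$. The condition $m\ge Ck$ holds for $d\ge d_0$. Take $t=1$ if $k\ge k_0=3/c$, and $t=0$ otherwise.

By (15), $\|M\|\le n$ outside an event of probability $e^{-n^2/4}$. At most $k$ singular values of $A$ exceed $1$, so in that case
$$\mu(A)\le(n+1)^k\le n^{2k}\le\Lambda^{sm/n}.$$
Thus (5) holds. Condition on the rows of $M$ below the first $q$, and apply Theorem 2. ∎

**Corollary 2.** *Let $Ck\le m\le n/2$ and $0<\varepsilon\le n^{-3C}$. Let $s=1$ and $M=B+\begin{bmatrix}Z\\0\end{bmatrix}$, where $Z\in\mathbb C^{\lfloor n/4\rfloor\times k}$ has independent centered complex Gaussian entries of variance $n^{-6}$. Then $A$ is an unreduced Hessenberg matrix. With probability at least $1-e^{-n^2/4}-\varepsilon^{mk/16}$, its shortest $(m,0)$-reduction with parameters $(\varepsilon,n^3)$ has length $\Theta(nmk)$.*

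*Proof.* The matrix $A$ differs from $\Pi$ only above the diagonal, so it is unreduced Hessenberg. By (15), we have $\|Z\|_F\le n^{-2}$ outside an event of probability $e^{-n^2/4}$. In that case $A$ is nonsingular, $\|M\|\le2$, and
$$\mu(A)\le\prod_i(1+\sigma_i(Z))\le\exp(\sqrt k\,n^{-2})\le e^{1/n}\le(n^3)^{m/n}.$$
Theorem 2 with $\Lambda=n^3$ gives the lower bound. Theorem 1 and Section 4.2 give the upper bound. ∎

Without rounding errors, no restriction on norms is needed.

**Corollary 3.** *Let $s,m,t,q$ be as in Theorem 2, and fix all but the first $q$ rows of $M$. For Lebesgue almost every choice of these $q$ rows, every exact $(m,t)$-reduction of $A$, from any proper representation, has length greater than $c\,nmk$.*

*Proof.* Fix an integer $\Lambda\ge n$ and take $\tau=1$. An exact reduction is a reduction for every $\varepsilon>0$. Letting $\varepsilon\to0$ in Theorem 2 shows that the inputs satisfying (5) that have a short exact reduction from a $\Lambda$-proper representation form a Gaussian null set, hence a Lebesgue null set. Every input satisfies (5), and every proper representation is $\Lambda$-proper, once $\Lambda$ is large enough. A countable union over $\Lambda$ completes the proof. ∎

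## 7 Conclusions

We have shown that the $O(n^2k)$ cost of core chasing on unitary plus rank $k$ matrices cannot be lowered in the worst case, for $n\ge Ck$ and sufficiently small tolerances, by algorithms that rewrite products of adjacent unitary rotations locally and return a representation with $O(nk)$ rotations. For random monic matrix polynomials the bound holds with high probability. For $k\ge k_0$ it applies to the Hessenberg reduction alone. On the Hessenberg matrices of Corollary 2, deflating $m\ge Ck$ rows costs $\Omega(nk)$ per eigenvalue, even when all eigenvalues are known beforehand.

The constants have not been optimized. The exponent $C$ is large, so the statements with rounding errors are asymptotic and do not give numerical bounds for double precision. The theorem does not cover rotations between distant rows, nonunitary transformations, or methods that leave the factored representation. It also does not cover a unitary part given in diagonal form, since the proof uses the shift structure (1).

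Two questions remain open. One is whether QR steps with perfect shifts attain the optimal leading constant. The other is how the cost for a unitary diagonal plus low rank matrix depends on the order of the diagonal entries.

## References

1. H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM* 27 (1980), 384–392.
2. J. L. Aurentz, T. Mach, L. Robol, R. Vandebril, D. S. Watkins, *Core-Chasing Algorithms for the Eigenvalue Problem*, SIAM, 2018.
3. J. L. Aurentz, T. Mach, L. Robol, R. Vandebril, D. S. Watkins, Fast and backward stable computation of eigenvalues and eigenvectors of matrix polynomials, *Math. Comp.* 88 (2019), 313–347; arXiv:1611.10142.
4. J. L. Aurentz, T. Mach, R. Vandebril, D. S. Watkins, Fast and backward stable computation of roots of polynomials, *SIAM J. Matrix Anal. Appl.* 36 (2015), 942–973.
5. G. Ballard, J. Demmel, I. Dumitriu, Minimizing communication for eigenproblems and the singular value decomposition, arXiv:1011.3077.
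6. G. Ballard, J. Demmel, O. Holtz, O. Schwartz, Minimizing communication in numerical linear algebra, *SIAM J. Matrix Anal. Appl.* 32 (2011), 866–901.
7. R. Bevilacqua, G. M. Del Corso, L. Gemignani, Fast QR iterations for unitary plus low rank matrices, arXiv:1810.02708.
8. R. Bevilacqua, G. M. Del Corso, L. Gemignani, Efficient reduction of compressed unitary plus low-rank matrices to Hessenberg form, arXiv:1901.08411.
9. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
10. P. Dewilde, A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.
11. L. Gemignani, L. Robol, Fast Hessenberg reduction of some rank structured matrices, arXiv:1612.04196.
12. W. B. Gragg, The QR algorithm for unitary Hessenberg matrices, *J. Comput. Appl. Math.* 16 (1986), 1–8.
13. F. C. Hennie, One-tape, off-line Turing machine computations, *Information and Control* 8 (1965), 553–578.
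14. R. A. Horn, C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.
15. C. D. Thompson, Area-time complexity for VLSI, *Proc. 11th ACM Symposium on Theory of Computing* (1979), 81–88.
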